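\documentclass[letterpaper, conference, 10pt]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\DeclarePairedDelimiter\norm{\|}{\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{theorem}{\bfseries Theorem}

\title{\LARGE \bf Distance-based Control of $\K_N$ Formations\\ without Virtual Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ single-integrator agents in $\R^n$ that must attain a shape specified by all inter-agent distances. For four agents in the plane, almost global convergence has been obtained by adding a communicated virtual coordinate to the gradient control law. We ask when the gradient law, with arbitrary positive edge gains, needs no such addition. For $N=n+2$, some target shape has a nondegenerate stable incorrect equilibrium if and only if an explicit quartic form, which depends only on the gains, is not convex. For four agents in the plane, we obtain almost global convergence to every target whenever the largest gain is less than $3/2$ times the smallest, and $3/2$ is sharp. In every dimension, equal or nearly equal gains work for all targets if $N\le\max\{5,n+1\}$. For larger $N$, every choice of gains fails on an open set of targets, except possibly equal gains with $N=6$. Finally, for every $N$ and every target that affinely spans $\R^n$, we give a modified law without virtual coordinates or communication. It converges exponentially from exactly those initial conditions at which one explicit determinant is nonzero.
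\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Distance-based formation control lets mobile agents attain a shape without agreeing on a coordinate frame \cite{Oh2015}. Its standard tool is the gradient law of Krick, Broucke and Francis \cite{Krick2009}, which locally stabilizes infinitesimally rigid formations. The law also has incorrect equilibria, and its global behavior depends on whether these can attract.

For the complete graph $\K_N$ in $\R^n$ with $N\le n+1$, all incorrect equilibria are unstable \cite{Park2014,Sun2015}. The first planar case beyond this range is $\K_4$. Rectangular targets were treated in \cite{Anderson2010,Dasgupta2011}, and \cite{Summers2013} proposed semidefinite programs for testing one target at a time. Park, Sun, Trinh, Anderson and Ahn \cite{Park2016} listed the general case as open and changed the law instead. One agent keeps a virtual third coordinate and transmits it to the others, so that the group behaves like a tetrahedron. Their main theorem is almost global convergence of this law. It was extended to $\K_N$ in \cite{Park2018} by using more virtual coordinates.

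In optimization, the potential with equal gains is called the squared stress. It can have nonglobal local minima for $N\ge7$ on the line \cite{Song2025} and in the plane \cite{CMRB2026}, and for $N=n+2$ when $n\ge5$ \cite{CMRB2026}. They disappear when the points may move in a larger space \cite{CMRB2026,Criscitiello2026}, and Yan and Zhao \cite{YanZhao2026} proved that one extra dimension is enough. For general targets, all these guarantees require extra coordinates. They do not decide what happens to four agents confined to the plane.

In this paper, we remove the virtual coordinates. Our results are as follows.
\begin{itemize}
\item For $N=n+2$ and arbitrary positive gains, nondegenerate stable incorrect equilibria are absent for all targets exactly when a certain quartic form is convex (Theorem~\ref{Thm:criterion}).
\item For $\K_4$ in $\R^2$, the gradient law converges almost globally for every target if the ratio of the largest gain to the smallest is below $3/2$. No larger constant is possible (Theorem~\ref{Thm:ratio}). The case of equal gains answers the question left open in \cite{Park2016}.
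\item In any dimension, there is a nonempty open set of gains that give almost global convergence for all targets if and only if $N\le\max\{5,n+1\}$ (Theorem~\ref{Thm:threshold}).
\item For all $N$ and all targets that affinely span $\R^n$, one locally computable correction term gives exponential convergence, with an exactly known region of attraction (Theorem~\ref{Thm:modified}).
\end{itemize}
Almost global convergence of the gradient law for six agents with exactly equal gains remains open for $n\le3$, and for certain special targets when $n=4$.

Section~\ref{Sec:background} collects the background. Section~\ref{Sec:codim} treats $N=n+2$, and Section~\ref{Sec:general} treats general $N$. A worked example appears in Section~\ref{Sec:example}, and Section~\ref{Sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background knowledge}\label{Sec:background}
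Our notation is as follows.
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$, $\norm{\cdot}$: the Euclidean (Frobenius) inner product and norm
\item $\one$, $\be_i$: the all-ones vector and the standard basis vectors of $\R^N$
\item $J=I-\one\one^\top/N$: the orthogonal projector onto $\one^\perp$
\item $\mathcal S$: the symmetric $N\times N$ matrices $T$ with $T\one=0$
\item $M^{ij}=M_{ii}+M_{jj}-2M_{ij}$ for a symmetric matrix $M$
\item $v\odot w=vw^\top+wv^\top$ and $t_+=\max\{t,0\}$
\end{itemize}
Both $T\mapsto(T_{ij})_{i<j}$ and $T\mapsto(T^{ij})_{i<j}$ are linear bijections from $\mathcal S$ onto $\R^{N(N-1)/2}$.

\subsection{Formation graph and gradient control law}
The formation graph is $\K_N$. Agent $i$ has position $p_i\in\R^n$ and obeys $\dot p_i=u_i$. A \emph{target} is any realization $\bar p\in\R^{Nn}$. Unless stated otherwise, its points need not be distinct or in general position. We call a realization \emph{spanning} if its affine span is $\R^n$. Put
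\[
d_{ij}=\norm{\bar p_i-\bar p_j},\qquad e_{ij}=\norm{p_i-p_j}^2-d_{ij}^2 .
\]
Fix gains $k_{ij}=k_{ji}>0$, with extreme values $k_{\min}$ and $k_{\max}$. The potential $V(p)=\frac14\sum_{i<j}k_{ij}e_{ij}^2$ gives the gradient law
\begin{equation}\label{EQ:law}
\dot p_i=\sum_{j\ne i}k_{ij}e_{ij}(p_j-p_i).
\end{equation}
With unit gains this is the law of \cite{Krick2009}. An equilibrium is \emph{correct} if $V=0$, that is, if it is congruent to $\bar p$. Otherwise it is \emph{incorrect}. The law \emph{converges almost globally} if $p(t)$ tends to a correct equilibrium for all $p(0)$ outside a set of Lebesgue measure zero.

\subsection{Stress matrix and Hessian}
Let $P,\bar P\in\R^{N\times n}$ have rows $p_i^\top,\bar p_i^\top$, and set
\[
Y=JP,\qquad X=J\bar P,\qquad \Delta=XX^\top-YY^\top .
\]
Then $\Delta\in\mathcal S$ and $\Delta^{ij}=-e_{ij}$. The \emph{stress matrix} $S\in\mathcal S$ has off-diagonal entries $S_{ij}=k_{ij}e_{ij}/2$. Equation \eqref{EQ:law} reads $\dot P=2SY$, so the equilibria are given by $SY=0$.

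For a perturbation $Z\in\R^{N\times n}$, let $z_{ij}\in\R^n$ be row $i$ minus row $j$, and define $y_{ij}$ from $Y$ in the same way. The second derivative of $V$ along $Z$ is $2H(Z)$, where
\begin{equation}\label{EQ:hessian}
\begin{aligned}
H(Z)&=R(Z)-\tr(Z^\top SZ),\\
R(Z)&=\sum_{i<j}k_{ij}(y_{ij}^\top z_{ij})^2 .
\end{aligned}
\end{equation}
A spanning complete framework is infinitesimally rigid. Hence, when $\rank Y=n$, the form $R$ vanishes exactly on the infinitesimal rigid motions.

We equip $\mathcal S$ with a second inner product,
\[
[T,T']=\sum_{i<j}T_{ij}T'_{ij}/k_{ij}.
\]
For $T\in\mathcal S$ and symmetric $M$, we have $\langle T,M\rangle=-\sum_{i<j}T_{ij}M^{ij}$. The choices $M=\Delta$ and $M=YZ^\top+ZY^\top$ give
\begin{align}
\langle T,\Delta\rangle&=2[T,S],\label{EQ:dual1}\\
\tr(Y^\top TZ)&=-\sum_{i<j}T_{ij}\,y_{ij}^\top z_{ij}.\label{EQ:dual2}
\end{align}

The next inequality also follows from the spectrum of the distance operator computed in \cite[Sec.~3.3]{CMRB2026}. We prove it directly because we need the equality case.

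\begin{lemma}\label{Lemma:product}
Let $N\ge3$ and let $v,w\in\one^\perp$ be nonzero. Then
\begin{equation}\label{EQ:product}
\sum_{i<j}(v_iw_j+v_jw_i)^2\ge\frac2N\norm v^2\norm w^2 .
\end{equation}
If $N\ge5$ and equality holds, then $v$ is parallel to $\be_i-\be_j$ or to $J(\be_i+\be_j)$ for some $i\ne j$.
\end{lemma}
\begin{proof}
Let $T=v\odot w$ and $s=\sum_{i<j}T_{ij}^2>0$. Let $t$ be the projection of the diagonal of $T$ onto $\one^\perp$. Since $T\one=0$,
\[
\norm t^2=\sum_it_iT_{ii}=-\sum_{i<j}T_{ij}(t_i+t_j).
\]
As $\sum_{i<j}(t_i+t_j)^2=(N-2)\norm t^2$, the Cauchy--Schwarz inequality gives $\norm t^2\le(N-2)s$. Therefore
\[
\norm T^2=2s+\norm t^2+\frac{(\tr T)^2}N\le Ns+\frac{(\tr T)^2}N .
\]
In terms of $v$ and $w$, this says
\[
Ns\ge2\norm v^2\norm w^2+(2-4/N)(v^\top w)^2,
\]
which proves \eqref{EQ:product}.

Equality forces $v\perp w$, $t\ne0$, and $T_{ij}$ proportional to $t_i+t_j$. Thus $T$ is a nonzero multiple of $J\Diag(t)J$. It has rank two, so its kernel in $\one^\perp$ has dimension $N-3\ge2$. This kernel consists of the $z\in\one^\perp$ for which $t_iz_i$ is independent of $i$. If $t$ had no zero entry, the dimension would be at most one. So $t$ has a zero entry, and the dimension is the number of zero entries minus one. It follows that $t$ is parallel to some $\be_i-\be_j$, and $T$ is a multiple of $(\be_i-\be_j)\odot J(\be_i+\be_j)$. The linear factors of a quadratic form are unique up to scale, which gives the claim.
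\end{proof}

\subsection{Strict saddles and traps}
An equilibrium is a \emph{strict saddle} if $H(Z)<0$ for some $Z$. A \emph{trap} is a spanning incorrect equilibrium at which $H(Z)>0$ for every $Z$ that is not an infinitesimal rigid motion. This is what we mean by a nondegenerate stable incorrect equilibrium. The following two lemmas are standard.

\begin{lemma}\label{Lemma:dynamics}
(i) If every incorrect equilibrium is a strict saddle, then \eqref{EQ:law} converges almost globally. For a spanning target, convergence to a correct equilibrium is exponential.

(ii) A target that has a trap does not admit almost global convergence. For fixed gains, such targets form an open set.
\end{lemma}
\begin{proof}
(i) The centroid is constant and $V$ does not increase, so solutions are bounded. By {\L}ojasiewicz's theorem, a bounded solution of an analytic gradient system converges to one equilibrium \cite{Absil2005}.

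If a $C^1$ map has an everywhere invertible derivative, then the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set \cite{Lee2019}. We apply this to the time-one map of \eqref{EQ:law}, whose derivative at an equilibrium is $\exp(-\nabla^2V)$. Almost global convergence follows.

For a spanning target, the correct equilibria form a manifold on which $H=R$ is positive definite in the normal directions. This gives the exponential rate.

(ii) The orbit of a trap under rigid motions is a manifold of equilibria with positive definite normal Hessian, so it attracts an open set. On the affine slice through the trap normal to this orbit, $V$ has a nondegenerate minimum with positive value. By the implicit function theorem, this minimum persists when the target is perturbed. The slice is transversal to nearby orbits and $V$ is constant on orbits, so the perturbed minimum is again a trap.
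\end{proof}

\begin{lemma}\label{Lemma:rank}
At an incorrect equilibrium, $S$ has a positive eigenvalue. If this equilibrium is not a strict saddle, then $\rank Y=n$ and $N\ge n+2$.
\end{lemma}
\begin{proof}
By $SY=0$ and \eqref{EQ:dual1},
\[
\langle S,XX^\top\rangle=\langle S,\Delta\rangle=2[S,S]>0 .
\]
So $S$ has an eigenvector $w$ with a positive eigenvalue. If $Ya=0$ for a unit vector $a$, then $H(wa^\top)=-w^\top Sw<0$. Otherwise $\rank Y=n$, and $\one$, $w$ and the columns of $Y$ are linearly independent.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$\K_{n+2}$ formation in $\R^n$}\label{Sec:codim}
\subsection{A quartic form defined by the gains}
Throughout this section $N=n+2$. On $\one^\perp$, define
\[
q(w)=\sum_{i<j}\frac{w_i^2w_j^2}{k_{ij}}=[ww^\top,ww^\top].
\]
It is positive for $w\ne0$. The coefficient of $t^2$ in $q(w+tv)$ is
\begin{align}
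h(w,v)&=[v\odot w,v\odot w]+2[vv^\top,ww^\top]\label{EQ:h1}\\
&=\sum_{i<j}\frac{3(v_iw_j+v_jw_i)^2-(v_iw_j-v_jw_i)^2}{2k_{ij}}.\label{EQ:h2}
\end{align}
Thus $q$ is convex on $\one^\perp$ if and only if $h\ge0$ on $\one^\perp\times\one^\perp$.

\subsection{Stability analysis}
We relate the sign of $H$ to the sign of $h$. The test direction below is selected through a dual matrix. This follows the viewpoint of Criscitiello \cite[Sec.~5.2]{Criscitiello2026}, who used it for the problem with extra dimensions.

\begin{lemma}\label{Lemma:forward}
Consider an incorrect equilibrium that is not a strict saddle. Then $S=ww^\top$ for a nonzero $w\in\one^\perp$. Every nonzero $v\in\one^\perp$ with $X^\top v=0$ satisfies $h(w,v)\le0$, and the inequality is strict if the equilibrium is a trap.
\end{lemma}
\begin{proof}
By Lemma~\ref{Lemma:rank}, $\one^\perp\cap\ker Y^\top$ is a line, and $S=ww^\top$ for a vector $w$ spanning it. Put
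\[
T=v\odot w,\qquad \beta=[T,T]>0,\qquad a=Y^\top v .
\]
We have $v^\top\Delta w=0$ and $v^\top\Delta v=-\norm a^2$. Hence \eqref{EQ:dual1} and \eqref{EQ:h1} give
\begin{equation}\label{EQ:firstorder}
[T,ww^\top]=0,\qquad \norm a^2=\beta-h(w,v).
\end{equation}

The only matrices in $\mathcal S$ that annihilate $Y$ are the multiples of $ww^\top$. By \eqref{EQ:dual2}, the range of the linear map $Z\mapsto(y_{ij}^\top z_{ij})_{i<j}$ is therefore the orthogonal complement of $(w_iw_j)_{i<j}$. By \eqref{EQ:firstorder}, there is a $Z$ with
\[
y_{ij}^\top z_{ij}=-T_{ij}/k_{ij}\qquad\text{for all }i<j .
\]
Let $f=Z^\top w$. Then $R(Z)=\beta$ and $H(Z)=\beta-\norm f^2$. Moreover, \eqref{EQ:dual2} gives $a^\top f=\tr(Y^\top TZ)=\beta$. Consequently
\[
\beta^2\le\norm a^2\norm f^2=\bigl(\beta-h(w,v)\bigr)\bigl(\beta-H(Z)\bigr).
\]
Both factors on the right are nonnegative, and $H(Z)\ge0$. So $h(w,v)\le0$. At a trap, $R(Z)>0$ implies $H(Z)>0$, and then $h(w,v)<0$.
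\end{proof}

\begin{lemma}\label{Lemma:converse}
If $h(w,v)<0$ for some $v,w\in\one^\perp$, then some target has a trap.
\end{lemma}
\begin{proof}
We have
\[
h(w,v+tw)=h(w,v)+6t[v\odot w,ww^\top]+6t^2q(w).
\]
After minimizing over $t$, we may assume $[v\odot w,ww^\top]=0$. The vectors $v$ and $w$ are independent because $h(w,tw)\ge0$.

Define $\Delta\in\mathcal S$ by $\Delta^{ij}=-2w_iw_j/k_{ij}$. Then \eqref{EQ:dual1} holds with $S=ww^\top$. With $\beta=[v\odot w,v\odot w]$ and $\alpha=\beta-h(w,v)>\beta$, we obtain
\[
w^\top\Delta w=2q(w),\qquad v^\top\Delta w=0,\qquad v^\top\Delta v=-\alpha .
\]
Set $x=\Delta w/\sqrt{2q(w)}$ and $y=\Delta v/\sqrt\alpha$. The matrix $\Delta_0=\Delta-xx^\top+yy^\top$ annihilates $\one$, $v$ and $w$.

Let the columns of $W\in\R^{N\times(n-1)}$ be an orthonormal basis of $\{\one,v,w\}^\perp$, and let $Y=[\,y~~LW\,]$ with $L>0$. Then $Y^\top w=0$, and $\rank Y=n$ because $y^\top v=-\sqrt\alpha$. For large $L$, the matrix
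\[
YY^\top+\Delta=xx^\top+(L^2WW^\top+\Delta_0)
\]
is positive semidefinite of rank at most $n$. It therefore equals $XX^\top$ for a centered target $X$. For this target, $Y$ has stress matrix $ww^\top$, so it is an incorrect equilibrium.

Given $Z$, write $f=Z^\top w=(f_1,f')\in\R\times\R^{n-1}$ and put
\[
v'=-f_1v/\sqrt\alpha+Wf'/L,\qquad T'=v'\odot w .
\]
As $L\to\infty$, with constants independent of $Z$,
\begin{align*}
\tr(Y^\top T'Z)=f^\top Y^\top v'&=\bigl(1+O(1/L)\bigr)\norm f^2,\\
[T',T']&\le\bigl(\beta/\alpha+O(1/L)\bigr)\norm f^2 .
\end{align*}
By \eqref{EQ:dual2} and the Cauchy--Schwarz inequality, $\bigl(\tr(Y^\top T'Z)\bigr)^2\le[T',T']R(Z)$. Hence $\norm f^2\le(\beta/\alpha+O(1/L))R(Z)$. Since $\beta<\alpha$, for large $L$ there is $c>0$ such that $H(Z)=R(Z)-\norm f^2\ge cR(Z)$ for all $Z$. Thus $Y$ is a trap.
\end{proof}

\begin{theorem}\label{Thm:criterion}
Let $N=n+2$, with arbitrary positive gains.

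(i) Some target has a trap if and only if $q$ is not convex on $\one^\perp$. In that case, almost global convergence fails on a nonempty open set of targets.

(ii) If $h(w,v)>0$ for all nonzero $v,w\in\one^\perp$, then for every target all incorrect equilibria are strict saddles, and \eqref{EQ:law} converges almost globally.
\end{theorem}
\begin{proof}
Since $\dim\one^\perp=n+1$, every target has a nonzero $v\in\one^\perp$ with $X^\top v=0$. Now combine Lemmas~\ref{Lemma:dynamics}, \ref{Lemma:forward} and~\ref{Lemma:converse}.
\end{proof}

The criterion yields explicit ranges of gains.

\begin{theorem}\label{Thm:ratio}
Let $N=n+2$.

(i) If $k_{\max}/k_{\min}<6/N$, then for every target all incorrect equilibria are strict saddles, and \eqref{EQ:law} converges almost globally. The bound is $3/2$ for $\K_4$ in $\R^2$ and $6/5$ for $\K_5$ in $\R^3$.

(ii) For $\K_4$ in $\R^2$ and every $\kappa>3/2$, there are gains with $k_{\max}/k_{\min}=\kappa$ for which a nonempty open set of targets has traps.

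(iii) For $\K_6$ in $\R^4$ with equal gains, no target has a trap. The law converges almost globally if the target points are distinct and their centroid is not the midpoint of two of them.
\end{theorem}
\begin{proof}
We have $\sum_{i<j}(v_iw_j-v_jw_i)^2\le\norm v^2\norm w^2$. Together with \eqref{EQ:product} and \eqref{EQ:h2}, this gives
\begin{equation}\label{EQ:hbound}
h(w,v)\ge\left(\frac3{Nk_{\max}}-\frac1{2k_{\min}}\right)\norm v^2\norm w^2,
\end{equation}
and (i) follows from Theorem~\ref{Thm:criterion}.

For (ii), let $k_{14}=k_{23}=\kappa$ and let the other gains be $1$. The vectors $w=(1,-1,1,-1)^\top$ and $v=(1,1,-1,-1)^\top$ give $h(w,v)=12/\kappa-8<0$.

For (iii), \eqref{EQ:hbound} shows that $q$ is convex, so there is no trap. Suppose that an incorrect equilibrium is not a strict saddle. The vectors of Lemma~\ref{Lemma:forward} then satisfy $h(w,v)=0$, which forces equality in \eqref{EQ:product}. By Lemma~\ref{Lemma:product} and $X^\top v=0$, two rows of $X$ are equal or opposite. The assumptions on the target exclude both.
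\end{proof}

\begin{remark}
The form $q$ is linear in the reciprocal gains $1/k_{ij}$. So the reciprocal gain vectors for which no target has a trap form a convex cone. Let $N=n+2\le5$. An interior point of this cone is the sum of another point of the cone and a positive multiple of the all-ones vector. By \eqref{EQ:hbound}, it satisfies the hypothesis of Theorem~\ref{Thm:criterion}(ii). Hence Theorem~\ref{Thm:criterion} decides whether the law converges almost globally for all targets, except for the null set of gains on the boundary of the cone.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$\K_N$ formation in $\R^n$}\label{Sec:general}
\subsection{Stability analysis of the gradient law}
For $N\le5$, the cases with $N>n+2$ are $(N,n)=(4,1)$, $(5,1)$ and $(5,2)$. Here the stress matrix may have rank greater than one, and we need a different argument. We begin with an estimate adapted from Zhang's analysis of low-rank matrix recovery \cite{Zhang2021}. The shift $\theta$ will let us control a trace term.

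When $\rank Y=n$, let $\Pi$ be the orthogonal projector onto $\im Y$, and let $Q=J-\Pi$. The matrix $Q\Delta Q=QXX^\top Q$ is positive semidefinite of rank at most $n$. Denote its $n$ largest eigenvalues by $\gamma_1\ge\dots\ge\gamma_n\ge0$.

\begin{lemma}\label{Lemma:gap}
Let $\rank Y=n$, $\theta\in\R$ and $\rho>0$. If $Y^\top Y\succeq(\theta+\rho)I$, then
\begin{equation}\label{EQ:gap}
\norm{\Delta+\theta\Pi}^2\ge\sum_{j=1}^n\bigl(2\rho\gamma_j+(\gamma_j-\rho)_+^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Multiplying $X$ on the right by an orthogonal matrix, we may assume $X^\top QX=\Diag(\gamma_1,\dots,\gamma_n)$. Let the columns of $W$ be an orthonormal basis of $\im Y$. Put $B=W^\top X$, $t_j=(B^\top B)_{jj}\ge0$ and $M=W^\top YY^\top W-\theta I\succeq\rho I$. Splitting into blocks along $\im\Pi$ and $\im Q$ gives
\[
\norm{\Delta+\theta\Pi}^2=\norm{BB^\top-M}^2+\sum_j(2t_j\gamma_j+\gamma_j^2).
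\]
Let $\nu_j$ be the eigenvalues of $BB^\top$. Keeping only the diagonal entries in an eigenbasis of $BB^\top$, we get $\norm{BB^\top-M}^2\ge\sum_j(\rho-\nu_j)_+^2$.

Since $B$ is square, the $\nu_j$ are also the eigenvalues of $B^\top B$. So $(t_j)$ is the image of $(\nu_j)$ under a doubly stochastic matrix, and convexity gives $\sum_j(\rho-\nu_j)_+^2\ge\sum_j(\rho-t_j)_+^2$. Finally, for $\gamma\ge0$,
\[
\min_{t\ge0}\bigl((\rho-t)_+^2+2t\gamma+\gamma^2\bigr)=2\rho\gamma+(\gamma-\rho)_+^2,
\]
with the minimum attained at $t=(\rho-\gamma)_+$.
\end{proof}

\begin{lemma}\label{Lemma:five}
Let $(N,n)$ be $(4,1)$, $(5,1)$ or $(5,2)$. There is $\varepsilon>0$ such that, if $k_{\max}/k_{\min}<1+\varepsilon$, then for every target all incorrect equilibria are strict saddles.
\end{lemma}
\begin{proof}
Suppose not. After normalizing $k_{\min}=1$, we have a sequence of gains tending to $1$, each with a target and an incorrect equilibrium at which $H\ge0$. Scale each pair $X,Y$ by a common factor so that $\norm S=1$. By Lemma~\ref{Lemma:rank}, $\rank Y=n$.

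\emph{Step 1: passage to unit gains.}
Let $a$ be a unit eigenvector for the least eigenvalue $\lambda_0$ of $Y^\top Y$. Put $v=Ya/\sqrt{\lambda_0}$ and $\lambda=\min\{\lambda_0,1\}$. For a unit vector $w\in\im Q$,
\[
g(w):=\sum_{i<j}(v_i-v_j)^2(w_i-w_j)^2=1+N\sum_iv_i^2w_i^2 .
\]
The inequality $H(wa^\top)\ge0$ gives $w^\top Sw\le k_{\max}\lambda_0g(w)$. We may replace $\lambda_0$ by $\lambda$ here, because $w^\top Sw\le1\le g(w)$.

The quantities $S,\Delta,\Pi,v,\lambda$ are bounded, so they converge along a subsequence. From now on these symbols denote the limits. They satisfy $\norm S=1$, $S=QSQ$, $\Pi v=v$, and $S_{ij}=-\Delta^{ij}/2$ for $i\ne j$. The matrix $Q\Delta Q$ is positive semidefinite of rank at most $n$. By continuity, \eqref{EQ:gap} holds whenever $0<\rho\le\lambda-\theta$, and
\begin{equation}\label{EQ:second}
w^\top Sw\le\lambda g(w)\quad\text{for all unit }w\in\im Q .
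\end{equation}

Let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $S$ on $\im Q$, where $m=N-1-n\ge n$. Since $\langle S,Q\Delta Q\rangle=2[S,S]>0$, we have $\sigma_1>0$. For orthonormal $v,w$, the left side of \eqref{EQ:product} equals $1-2\sum_iv_i^2w_i^2$. Hence $g(w)\le N/2$, and
\begin{equation}\label{EQ:lambda}
\lambda\ge2\sigma_1/N .
\end{equation}

\emph{Step 2: an inequality for the $\sigma_j$.}
Let $\tau=\tr\Delta$. Summing the rows of $S$ gives $S_{ii}=(N\Delta_{ii}+\tau)/2$, so $\sum_j\sigma_j=N\tau$. The quantity $\langle S,\Delta\rangle=2\sum_{i<j}S_{ij}^2$ can be expanded in two ways:
\begin{align*}
\langle S,\Delta\rangle&=\norm S^2-\frac{N^2}4\sum_i\Delta_{ii}^2-\frac{3N}4\tau^2,\\
\langle S,\Delta\rangle&=\norm\Delta^2+\frac N2\sum_i\Delta_{ii}^2+\frac12\tau^2 .
\end{align*}
Eliminating $\sum_i\Delta_{ii}^2$ gives
\begin{equation}\label{EQ:identity}
\frac2N\norm S^2-\tau^2=\frac{N+2}N\langle S,\Delta\rangle-\norm\Delta^2 .
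\end{equation}
The trace inequality for symmetric matrices on $\im Q$ gives $\langle S,\Delta\rangle\le\sum_{j\le n}\sigma_j\gamma_j$. Also,
\[
\norm{\Delta+\theta\Pi}^2=\norm\Delta^2+2\theta\Bigl(\tau-\sum_{j\le n}\gamma_j\Bigr)+n\theta^2 .
\]
We insert these two relations and \eqref{EQ:gap} into \eqref{EQ:identity}. With
\[
c_j=\frac{N+2}{2N}\sigma_j-\theta,
\]
the terms containing $\gamma_j$ are $2(c_j-\rho)\gamma_j-(\gamma_j-\rho)_+^2$. Their maximum over $\gamma_j\ge0$ is $c_j^2-\rho^2$ if $c_j>\rho$, and zero otherwise. So, whenever $0<\rho\le\lambda-\theta$,
\begin{equation}\label{EQ:key}
\frac2N\sum_{j=1}^m\sigma_j^2-\tau^2-2\theta\tau-n\theta^2\le\sum_{\substack{j\le n\\ c_j>\rho}}(c_j^2-\rho^2).
\end{equation}

\emph{Step 3: the cases with $n=1$.}
Take $\theta=0$ and $\rho=2\sigma_1/N$, as \eqref{EQ:lambda} allows. Then \eqref{EQ:key}, multiplied by $N^2$, becomes
\[
\frac{(6-N)(N+2)}4\sigma_1^2+2N\sum_{j=2}^m\sigma_j^2\le\Bigl(\sum_{j=1}^m\sigma_j\Bigr)^2 .
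\]
By the Cauchy--Schwarz inequality, this requires
\[
\frac4{(6-N)(N+2)}+\frac{N-3}{2N}\ge1 .
\]
The left side is $11/24$ for $N=4$ and $27/35$ for $N=5$, a contradiction.

\emph{Step 4: the case $(N,n)=(5,2)$.}
Here $m=2$. Take
\[
\theta=\frac{\sigma_1+\sigma_2}{20},\qquad\rho=\frac{7\sigma_1-\sigma_2}{20}>0,
\]
so that $\theta+\rho=2\sigma_1/5\le\lambda$. Then $c_1=(13\sigma_1-\sigma_2)/20>\rho$ and $c_2=(13\sigma_2-\sigma_1)/20$. After multiplication by $400$, the left side of \eqref{EQ:key} is $134\sigma_1^2-52\sigma_1\sigma_2+134\sigma_2^2$, while
\begin{align*}
400(c_1^2-\rho^2)&=120\sigma_1^2-12\sigma_1\sigma_2,\\
400(c_2^2-\rho^2)&=-48\sigma_1^2-12\sigma_1\sigma_2+168\sigma_2^2 .
\end{align*}
If $c_2\le\rho$, then \eqref{EQ:key} gives $14\sigma_1^2-40\sigma_1\sigma_2+134\sigma_2^2\le0$. This is impossible, as the form is positive definite. So $c_2>\rho$, which implies $\sigma_2>0$, and \eqref{EQ:key} reads
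\[
2(\sigma_1-\sigma_2)(31\sigma_1+17\sigma_2)\le0 .
\]
Hence $\sigma_1=\sigma_2$, and \eqref{EQ:key} is an equality. A slightly larger $\rho$ would violate \eqref{EQ:key}, so $\lambda=2\sigma_1/5$.

Now $S=\sigma_1Q$. Summing \eqref{EQ:second} over an orthonormal basis of $\im Q$ gives $\sum_iv_i^2Q_{ii}\ge3/5$. Since $Q_{ii}\le4/5-v_i^2$, we get $\sum_iv_i^4\le1/5$. As $v$ is a unit vector in $\R^5$, all its entries must be $\pm1/\sqrt5$. Five such numbers cannot sum to zero, which contradicts $v\perp\one$.
\end{proof}

For larger groups, we use the reflected-pair construction of \cite[Sec.~6]{CMRB2026}, adapted to arbitrary gains and dimensions.

\begin{lemma}\label{Lemma:mirror}
Let $N\ge n+2$, and put
\[
b_l=\frac{k_{1l}k_{2l}}{k_{1l}+k_{2l}},\qquad b=\sum_{l=3}^Nb_l .
\]
If $b\ge2k_{12}$, then some target has an incorrect equilibrium that is not a strict saddle. If $b>2k_{12}$, this equilibrium is a trap.
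\end{lemma}
\begin{proof}
Since $N-2\ge n$, we can choose points $\xi_3,\dots,\xi_N$ that affinely span $\R^{n-1}$. After an affine transformation, $\sum_lb_l\xi_l=0$ and $\sum_lb_l\xi_l\xi_l^\top=bI$. Let
\[
\bar p_1=(0,1),\qquad\bar p_2=(0,-1),\qquad\bar p_l=(\xi_l,0).
\]
Let $p$ agree with $\bar p$, except that $p_2=\bar p_1$. The only nonzero error is $e_{12}=-4$, and $y_{12}=0$. So $p$ is a spanning incorrect equilibrium, and $H(Z)=R(Z)-2k_{12}\norm{z_{12}}^2$.

The vectors $r_l=y_{1l}=y_{2l}=(-\xi_l,1)$ satisfy $\sum_lb_lr_lr_l^\top=bI$. Since $z_{12}=z_{1l}-z_{2l}$, the Cauchy--Schwarz inequality gives
\[
k_{1l}(r_l^\top z_{1l})^2+k_{2l}(r_l^\top z_{2l})^2\ge b_l(r_l^\top z_{12})^2 .
\]
Summing over $l$ yields $R(Z)\ge b\norm{z_{12}}^2$. Therefore $H(Z)\ge(1-2k_{12}/b)R(Z)$.
\end{proof}

\begin{theorem}\label{Thm:threshold}
Let $N\ge2$ and $n\ge1$.

(i) Suppose $N\le\max\{5,n+1\}$. There is $\varepsilon>0$, independent of the target, with the following property. If $k_{\max}/k_{\min}<1+\varepsilon$, then for every target all incorrect equilibria are strict saddles, and \eqref{EQ:law} converges almost globally.

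(ii) Suppose $N>\max\{5,n+1\}$, and fix any positive gains. Then some target has an incorrect equilibrium that is not a strict saddle. Unless $N=6$ and all gains are equal, a nonempty open set of targets has traps.
\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{Lemma:dynamics}, together with Lemma~\ref{Lemma:rank} for $N\le n+1$, Theorem~\ref{Thm:ratio}(i) for $N=n+2$, and Lemma~\ref{Lemma:five} otherwise.

For (ii), label the agents so that $k_{12}=k_{\min}$. Then $b_l\ge k_{12}/2$ for all $l$, so $b\ge(N-2)k_{12}/2\ge2k_{12}$. The last inequality is strict for $N\ge7$. If the gains are not all equal, some edge of minimum gain shares a vertex with an edge of larger gain, because the line graph of $\K_N$ is connected. Taking that edge as $\{1,2\}$ makes $b_l>k_{12}/2$ for some $l$. Lemmas~\ref{Lemma:mirror} and~\ref{Lemma:dynamics} complete the proof.
\end{proof}

\subsection{Modified control law for any number of agents}
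By Theorem~\ref{Thm:threshold}, no fixed gains serve all targets once $N\ge\max\{7,n+2\}$. We therefore modify the law. Let $p_c=\frac1N\sum_jp_j$, and set
\begin{equation}\label{EQ:modified}
\dot p_i=\sum_{j\ne i}e_{ij}(p_j-p_i)-\Bigl(\sum_{j\ne i}e_{ij}\Bigr)(p_c-p_i).
\end{equation}

\begin{remark}
Since $p_c-p_i=\frac1N\sum_j(p_j-p_i)$, agent $i$ needs only the data it uses in \eqref{EQ:law}. These are its own desired distances and the relative positions $p_j-p_i$ in its own frame. It stores no internal state and transmits nothing. Unlike \eqref{EQ:law}, this law may move the centroid.
\end{remark}

The correction turns the motion relative to the centroid into the gradient flow of $\frac12\norm\Delta^2$, the loss of classical multidimensional scaling \cite{Torgerson1952}. That flow leads to a Riccati equation whose explicit solution is well known; see \cite{YanHelmkeMoore1994} for the same technique applied to Oja's flow. The point of \eqref{EQ:modified} is that each agent can realize this flow from its own distance errors.

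\begin{theorem}\label{Thm:modified}
Let the target be spanning, and let $\lambda_*>0$ be the least eigenvalue of $X^\top X$. Solutions of \eqref{EQ:modified} exist for all $t\ge0$. All errors $e_{ij}(t)$ tend to zero if and only if
\begin{equation}\label{EQ:det}
\det\bigl(X^\top Y(0)\bigr)\ne0 .
\end{equation}
In that case, $p(t)$ converges to a realization congruent to $\bar p$, with error $O(e^{-2\lambda_*t})$. Condition \eqref{EQ:det} holds on an open dense set of full measure.
\end{theorem}
\begin{proof}
Let $E=(e_{ij})$, with zero diagonal. Equation \eqref{EQ:modified} says $\dot p_i=\sum_je_{ij}(p_j-p_c)$, that is, $\dot P=EY$. Since $JEJ=2\Delta$, we get $\dot Y=2\Delta Y$. With $A=XX^\top$, the matrix $G=YY^\top$ satisfies
\[
\dot G=2(AG+GA)-4G^2 .
\]
Differentiation shows that the solution is $G=FM^{-1}F^\top$, where
\[
F(t)=e^{2At}Y(0),\qquad M(t)=I+4\int_0^tF^\top F\,ds .
\]
Thus $Y$ and $\dot P$ are bounded on bounded time intervals, and solutions exist for all $t\ge0$.

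Suppose that \eqref{EQ:det} fails. Then $X^\top F=e^{2X^\top Xt}X^\top Y(0)$ is singular for all $t$, and so is $X^\top GX$. Since $X^\top AX$ is invertible, $G$ cannot tend to $A$.

Suppose that \eqref{EQ:det} holds. Write $A=W\Lambda W^\top$, where $W^\top W=I_n$ and $\Lambda\succeq\lambda_*I$ is diagonal. Write $Y(0)=WB+C$ with $W^\top C=0$. Then $B$ is invertible, and
\begin{align*}
F&=We^{2\Lambda t}B+C,\\
M&=I+B^\top\Lambda^{-1}(e^{4\Lambda t}-I)B+4tC^\top C .
\end{align*}
With $D=B^{-1}e^{-2\Lambda t}$, we obtain
\begin{align*}
FD&=W+O(e^{-2\lambda_*t}),\\
D^\top MD&=\Lambda^{-1}+O\bigl((1+t)e^{-4\lambda_*t}\bigr).
\end{align*}
Hence
\[
G=(FD)(D^\top MD)^{-1}(FD)^\top=A+O(e^{-2\lambda_*t}).
\]
So $E$ and $\dot P=EY$ are $O(e^{-2\lambda_*t})$, which gives the convergence of $p(t)$ and its rate.

Finally, the determinant in \eqref{EQ:det} is a polynomial in $p(0)$ that does not vanish at $\bar p$.
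\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}\label{Sec:example}
The constant $3/2$ can be seen in closed form on the $1\times2$ rectangle considered in \cite{Krick2009}. Take $v$, $w$ and the gains from the proof of Theorem~\ref{Thm:ratio}(ii), now with any $\kappa\ge1$. Let $\ell=(1,-1,-1,1)^\top$ and $X=\frac12[\,w~~2\ell\,]$. The edges of gain $\kappa$ are then the two short sides of the rectangle. Consider the twisted rectangle
\[
Y=\tfrac12[\,cv~~L\ell\,],\quad c^2=\frac{2\kappa-1}{2\kappa+1},\quad L^2=4+\frac1{2\kappa+1}.
\]
Its stress matrix is $S=\frac\kappa{2\kappa+1}ww^\top$, so it is an incorrect equilibrium.

Every perturbation can be written as $Z=\frac12[\,f_1w~~f_2w\,]+Z_0$ with $Z_0^\top w=0$. On each pair of disjoint edges, the first part gives opposite values of $y_{ij}^\top z_{ij}$ and the second gives equal values. The cross terms in $R$ therefore cancel, and
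\[
H(Z)=\frac{2\kappa(2\kappa-3)}{2\kappa+1}f_1^2+\frac{2(6\kappa+5)}{2\kappa+1}f_2^2+R(Z_0).
\]
For $\kappa=1$ the twisted rectangle is a strict saddle, in agreement with \cite{Anderson2010,Dasgupta2011}. It is a trap exactly when $\kappa>3/2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{Sec:conclusion}
The almost global convergence obtained in \cite{Park2016} for $\K_4$ in $\R^2$ holds without a virtual coordinate, for all gains whose ratio is below the sharp constant $3/2$. More generally, for $n+2$ agents in $\R^n$, the convexity of one quartic form decides whether any target has a trap. In every dimension, the gradient law serves all targets on a nonempty open set of gains exactly when $N\le\max\{5,n+1\}$. For spanning targets with any number of agents, the modified law \eqref{EQ:modified} gives almost global exponential convergence from the same measurements.

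Two questions remain. The first is almost global convergence for six agents with exactly equal gains, when $n\le3$ and for the targets excluded in Theorem~\ref{Thm:ratio}(iii). By Theorem~\ref{Thm:threshold}(ii), linearization alone cannot establish it for all targets. The second is the largest admissible gain ratio for five agents. We have the lower bound $6/5$ in $\R^3$, but our proof gives no explicit value on the line or in the plane.

\begin{thebibliography}{99}

\bibitem{Oh2015}
K.-K. Oh, M.-C. Park, and H.-S. Ahn, ``A survey of multi-agent formation control,'' \emph{Automatica}, vol.~53, pp. 424--440, 2015.

\bibitem{Krick2009}
L.~Krick, M.~E. Broucke, and B.~A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{International Journal of Control}, vol.~82, no.~3, pp. 423--439, 2009.

\bibitem{Park2014}
M.-C. Park, Z.~Sun, B.~D.~O. Anderson, and H.-S. Ahn, ``Stability analysis on four agent tetrahedral formations,'' in \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014, pp. 631--636.

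\bibitem{Sun2015}
Z.~Sun, U.~Helmke, and B.~D.~O. Anderson, ``Rigid formation shape control in general dimensions: an invariance principle and open problems,'' in \emph{Proc. 54th IEEE Conference on Decision and Control}, 2015, pp. 6095--6100.

\bibitem{Anderson2010}
B.~D.~O. Anderson, C.~Yu, S.~Dasgupta, and T.~H. Summers, ``Controlling four agent formations,'' in \emph{Proc. 2nd IFAC Workshop on Distributed Estimation and Control in Networked Systems}, 2010, pp. 139--144.

\bibitem{Dasgupta2011}
S.~Dasgupta, B.~D.~O. Anderson, C.~Yu, and T.~H. Summers, ``Controlling rectangular formations,'' in \emph{Proc. Australian Control Conference}, 2011, pp. 44--49.

\bibitem{Summers2013}
T.~H. Summers, C.~Yu, S.~Dasgupta, and B.~D.~O. Anderson, ``Certifying non-existence of undesired locally stable equilibria in formation shape control problems,'' in \emph{Proc. IEEE International Symposium on Intelligent Control}, 2013, pp. 200--205.

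\bibitem{Park2016}
M.-C. Park, Z.~Sun, M.~H. Trinh, B.~D.~O. Anderson, and H.-S. Ahn, ``Distance-based control of K4 formation with almost global convergence,'' arXiv:1606.01638, 2016.

\bibitem{Park2018}
M.-C. Park, Z.~Sun, B.~D.~O. Anderson, and H.-S. Ahn, ``Distance-based control of $\K_n$ formations in general space with almost global convergence,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~8, pp. 2678--2685, 2018.

\bibitem{Song2025}
M.~Song, D.~S. Gon\c{c}alves, W.~L. Jung, C.~Lavor, A.~Mucherino, and H.~Wolkowicz, ``On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems,'' \emph{Linear Algebra and its Applications}, vol.~727, pp. 234--267, 2025.

\bibitem{CMRB2026}
C.~Criscitiello, A.~D. McRae, Q.~Rebjock, and N.~Boumal, ``Sensor network localization has a benign landscape after low-dimensional relaxation,'' \emph{Mathematical Programming}, 2026, arXiv:2507.15662.

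\bibitem{Criscitiello2026}
C.~Criscitiello, ``Doubling the dimension yields a benign landscape for the squared-stress,'' arXiv:2608.16799, 2026.

\bibitem{YanZhao2026}
L.~Yan and H.~Zhao, ``One extra dimension suffices for the complete-graph squared-stress,'' arXiv:2610.06531, 2026.

\bibitem{Absil2005}
P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM Journal on Optimization}, vol.~16, no.~2, pp. 531--547, 2005.

\bibitem{Lee2019}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Mathematical Programming}, vol.~176, pp. 311--337, 2019.

\bibitem{Zhang2021}
R.~Y. Zhang, ``Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime,'' arXiv:2104.10790, 2021.

\bibitem{Torgerson1952}
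W.~S. Torgerson, ``Multidimensional scaling: I. Theory and method,'' \emph{Psychometrika}, vol.~17, pp. 401--419, 1952.

\bibitem{YanHelmkeMoore1994}
W.-Y. Yan, U.~Helmke, and J.~B. Moore, ``Global analysis of Oja's flow for neural networks,'' \emph{IEEE Transactions on Neural Networks}, vol.~5, no.~5, pp. 674--683, 1994.

\end{thebibliography}

\end{document}
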